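\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,booktabs,tabularx}

\newcommand{\score}{\mathit{score}}
\newcommand{\veto}{\mathit{veto}}
\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\cale}{\ensuremath{\mathcal{E}}}
\newcommand{\CCP}{\textup{CCP$_k$V-TE}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofs}[1][Proof]{\noindent{\bf #1.}\hspace*{1em}}{\nolinebreak\hfill$\Box$\bigskip}
\newcommand{\EP}[3]{\begin{center}{\small
\begin{tabularx}{0.98\columnwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{#1}}\\
\midrule
{\bf Given:} & #2\\
{\bf Quest.:} & #3\\
\bottomrule
\end{tabularx}}\end{center}}

\begin{document}

\title{Ties-Eliminate Control by Multipartition:\\
A Threshold in the Number of Parts and, Unless $\p=\np$,\\
No Dichotomy for Pure Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
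\maketitle

\begin{abstract}
In control by multipartition, a chair splits the voters into $k$ parts, and the winners of the parts meet in a final round. Erd\'elyi, Hemaspaandra, and Hemaspaandra proved that for plurality the chair's problem is in P for each fixed $k$. We ask how far their theorem extends. As in their theorem, control is constructive, the goal is a unique winner, and tied first-round winners are eliminated.

The theorem extends to $t$-approval for every fixed $t$. For $t$-veto there is a sharp threshold: the problem is NP-complete if $t\geq\max(4,k)$, and is in P otherwise. So allowing more parts can lower the complexity of a standard rule. We then show that, unless $\p=\np$, pure scoring rules have no P versus NP-complete dichotomy for this problem. A single rule, with coefficients 0 and 1, is NP-intermediate for every $k\geq2$, including the classic two-part case. Under the Exponential Time Hypothesis, approving about $\ln^2 m$ of the $m$ candidates is an explicit example.

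For plurality itself, the problem is NP-complete when $k$ is part of the input. For each fixed $k\geq11$, under the Strong Exponential Time Hypothesis, the optimal exponent of the running time in the number of candidates plus voters is exactly $k-2$. We also prove that weakCondorcet control by runoff equipartition of candidates is NP-complete. The input-$k$ and weakCondorcet cases were both left open by Erd\'elyi et al.
\end{abstract}

\section{Introduction, Motivation, and Discussion}\label{s:intro}

Many group decisions are made in two rounds. Districts, committees, or study sections each nominate a favorite, and the whole electorate then chooses among the nominees. Whoever draws up the first-round groups has power over the outcome. Bartholdi, Tovey, and Trick~\cite{btt} began the study of how hard that power is to use. Hemaspaandra, Hemaspaandra, and Rothe~\cite{hhr} separated the model in which tied first-round winners are eliminated from the one in which they are promoted. We work in the former throughout.

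Those papers allow two groups. Erd\'elyi, Hemaspaandra, and Hemaspaandra~\cite{ehh} proposed more realistic models, among them \emph{multipartition}, which allows $k$ groups, and \emph{equipartition}, which asks for two groups of balanced size. They proved that plurality control by multipartition is in P for every fixed $k$, and asked what happens for other election systems and when $k$ belongs to the input. They also showed that equipartition can lower a problem's complexity from NP-complete to P, but only for a system built for the purpose. Later work on scoring rules includes that of Maushagen and Rothe on veto and on voter groups~\cite{mr17,mr18}, and that of Neveling and Rothe on Borda~\cite{nr}.

Our first result is that multipartition lowers the complexity of standard rules. Under 4-veto, control is NP-complete with two, three, or four parts, and is in P with five or more. For every $t\geq4$, the drop for $t$-veto occurs exactly between $t$ and $t+1$ parts. We know of no earlier natural example of such a drop for any of the models of~\cite{ehh}. The rule $t$-approval behaves differently: it is in P for all fixed $t$ and $k$.

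This difference has a consequence for the whole class of pure scoring rules, those in which each scoring vector arises from the previous one by inserting a coefficient. That class has P versus NP-complete dichotomies for the possible winner problem~\cite{bd,br}, for control by adding voters~\cite{hhs}, and for control by deleting voters and bribery~\cite{hs}. One might expect another for partition of voters. We prove that none exists unless $\p=\np$, whatever the number of parts. A rule that keeps inserting zeros is easy, a rule that has enough zeros and keeps inserting ones is hard, and Ladner's delayed diagonalization~\cite{lad} can steer between the two. Under the Exponential Time Hypothesis, no diagonalization is needed. The closest earlier idea known to us is Hemaspaandra and Schnoor's conjecture that \emph{manipulation} has no dichotomy for pure scoring rules~\cite{hs}. Our theorem concerns control and does not settle that conjecture.

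We next return to plurality. With $m$ candidates and $n$ voters, the algorithm of~\cite{ehh} examines on the order of $(m^2n)^k$ cases. For fixed $k\geq11$ we bring the running time down to $O((m+n)^{k-2+\varepsilon})$ for every $\varepsilon>0$. Under the Strong Exponential Time Hypothesis, the exponent $k-2$ cannot be improved. The same reduction gives NP-completeness when $k$ is part of the input. Finally, we classify the weakCondorcet equipartition problem that~\cite{ehh} singles out as open.

Section~\ref{s:meaning} explains how to read these bounds, and Section~\ref{s:defs} gives definitions. Sections~\ref{s:multi}--\ref{s:equi} present the results in the order above. Open directions follow, and an appendix contains two deferred algorithms.

\section{Meaning of the Threshold and of the Missing Dichotomy}\label{s:meaning}

An extra part never hurts the chair, who may leave it empty. So the drop in complexity for $t$-veto should not be read as an improvement in the rule. With more than $t$ parts and more than $2t$ candidates, the chair is so powerful that any candidate who can win some group of voters outright can be made the overall winner. The problem is then easy because almost nothing is left to decide.

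An NP-intermediate problem is one that lies in NP but is neither in P nor NP-hard. Scoring rules that may change arbitrarily with the number of candidates are known to be awkward to classify~\cite{bd}, and purity is the usual way to exclude them. Our intermediate rules are pure and use only the coefficients 0 and 1. They therefore lie inside the class on which the dichotomies cited above hold. All our hardness results concern the worst case.

\section{Definitions}\label{s:defs}

An election $(C,V)$ has $m=\|C\|$ candidates and $n=\|V\|$ votes. Votes are linear orders, listed one by one, and $N$ denotes the length of the input.

A \emph{0/1 rule} $\cale_r$ is given by an integer function $r$ with $0\leq r(m)\leq m$, computable in time polynomial in $m$. In an $m$-candidate election, each vote \emph{approves} its top $r(m)$ candidates and \emph{vetoes} the others. The candidates with the most approvals are the winners. The rule is \emph{pure} if $r(m+1)-r(m)\in\{0,1\}$ for all $m$. These are exactly the polynomial-time uniform pure scoring rules of~\cite{hhs} with coefficients in $\{0,1\}$. The rule $t$-approval has $r(m)=\min(t,m)$, the rule $t$-veto has $r(m)=\max(m-t,0)$, and plurality is 1-approval.

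For $U\subseteq V$, let $\score_U(c)$ and $\veto_U(c)$ count the votes in $U$ that approve and veto $c$. We say that $c$ \emph{carries} $U$ if $c$ is the unique winner of $(C,U)$, and that $U$ is \emph{tied} if nobody carries it. The following problem is from~\cite{ehh}. For $k=2$ it is the classic problem CCPV-TE.

\EP{$\cale$-\CCP\ (Control by $k$-Partition of Voters, Ties Eliminate)}
{An election $(C,V)$ and a candidate $p\in C$.}
{Can $V$ be split into parts $V_1,\ldots,V_k$, some possibly empty, so that $p$ is the unique winner of $(W,V)$? Here the set $W$ of \emph{finalists} consists of the candidates who carry at least one part, the votes are restricted to $W$, and both rounds use $\cale$.}

For a 0/1 rule this problem is in NP. For fixed $k$ and bounded $m$ it is in P, since one can enumerate how many votes of each of the $m!$ kinds go into each part. We therefore assume $m\geq3$. In particular, an empty part is tied.

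The Exponential Time Hypothesis (ETH) says that for some $\delta>0$, 3SAT on $v$ variables cannot be solved in time $O(2^{\delta v})$~\cite{ipz}. Its strong form (SETH) says that for each $\delta<1$ there is a $d$ such that $d$-SAT cannot be solved in time $O(2^{\delta v})$.

An instance of Exact Cover by 3-Sets (X3C) is a set $X$ of size $3q$ together with distinct 3-element subsets $S_1,\ldots,S_\nu$, where we may assume $\nu\geq q\geq1$. The question is whether $q$ of the subsets cover $X$. X3C is NP-complete~\cite{gj}. Under ETH it has no $2^{o(q)}$-time algorithm, since this holds even for its special case 3-Dimensional Matching~\cite{ipz,jll}.

\section{Multipartition}\label{s:multi}

We begin with the threshold and the contrasting algorithm.

\begin{theorem}\label{t:veto}
Fix $t\geq1$ and $k\geq2$. The problem $t$-veto-\CCP\ is $\np$-complete if $t\geq\max(4,k)$, and is in $\p$ otherwise. The same holds for every 0/1 rule with $r(m)=m-t$ for all sufficiently large $m$.
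\end{theorem}

\begin{theorem}\label{t:approval}
Fix $k\geq2$ and a 0/1 rule $\cale_r$. Then $\cale_r$-\CCP\ can be decided in time $N^{O(r(m)+1)}$. In particular, it is in $\p$ whenever $r$ is bounded, as it is for $t$-approval.
\end{theorem}

The second sentence of Theorem~\ref{t:veto} shows that the threshold does not depend on how $t$-veto is defined for very small final rounds. For veto itself ($t=1$), see also~\cite{mr17,mr18}.

All our algorithms rest on one observation. Although there are many parts and many candidates, the chair has only one opponent to worry about. We now make this precise for an arbitrary 0/1 rule and any $k\geq2$. Two facts follow at once by looking at score differences.

\begin{itemize}
\item[(F1)] If $c$ carries $U$, then $c$ still does after we add votes that approve $c$, delete votes that veto $c$, or add a collection of votes in which $c$ is a winner.
\item[(F2)] If $c$ does not carry $U$, then $c$ still does not after we add a vote that vetoes $c$ or delete a vote that approves $c$. If $c$ is not even a winner of $U$, then $c$ does not carry $U$ after any single vote is added or deleted.
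\end{itemize}

Let $A$ be the votes that approve $p$, and let $R=V-A$. If $p$ does not carry $A$, then by (F1) $p$ carries nothing, and the answer is no. If $p$ carries $A$ and $R$ is tied, then $(A,R,\emptyset,\ldots,\emptyset)$ makes $p$ the only finalist, and the answer is yes. In the remaining case, $p$ carries $A$ and some $z\neq p$ carries $R$. We call such an instance \emph{contested}, and call $z$ the \emph{rival}. A contested instance has $r(m)\geq1$.

\begin{lemma}\label{l:rival}
In a contested instance the following are equivalent.
\begin{itemize}
\item[(a)] Some $k$-partition makes $p$ the only finalist.
\item[(b)] In some $k$-partition, $p$ carries $V_1$ and $z$ carries no part.
\item[(c)] There are a $k$-partition and $b_2,\ldots,b_k\in C-\{p,z\}$, not necessarily distinct, such that $p$ carries $V_1$ and $\score_{V_i}(b_i)\geq\score_{V_i}(z)$ for all $i\geq2$.
\end{itemize}
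\end{lemma}

\begin{proofs}
Clearly (a) and (c) each imply (b). Assume (b). To obtain (c), empty into $V_1$ every other part in which $p$ is a winner. By (F1), $p$ still carries $V_1$. Each part $V_i$ with $i\geq2$ now has a winner $b_i\notin\{p,z\}$.

To obtain (a), call a partition \emph{good} if it is as in (b). Let the \emph{home} of a vote be $V_1$ if it is in $A$, and $V_2$ if it is in $R$. Choose a good partition with as many votes at home as possible. By (F1), sending a vote home never stops $p$ from carrying $V_1$.

We claim that $z$ is a winner of $V_i$ for each $i\geq3$. If not, some vote in $V_i$ vetoes $z$. Send it home. By (F2), $z$ then carries neither $V_i$ nor $V_2$. The partition is still good, contradicting our choice.

We claim that $z$ is also a winner of $V_2$. Suppose not. By (F2), $V_2$ can then gain or lose any one vote without being carried by $z$. If some $V_i$ with $i\geq3$ is nonempty, then it contains a vote approving its winner $z$. Sending that vote home keeps the partition good, again by (F2). Otherwise all votes are in $V_1$ and $V_2$. Not all are at home, since $z$ carries $R$, and sending one home keeps the partition good. Both cases contradict our choice.

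So $z$ is a winner of each of $V_2,\ldots,V_k$ and carries none of them. All these parts are tied, which gives (a).
\end{proofs}

If these conditions hold, the chair succeeds. If they fail, the rival cannot be kept out of any final that includes $p$, and this makes the possible finals easy to describe.

\begin{lemma}\label{l:finals}
Suppose the conditions of Lemma~\ref{l:rival} fail in a contested instance. A set $W\ni p$ is the set of finalists of some $k$-partition if and only if $z\in W$, $\|W\|\leq k$, and there are pairwise disjoint collections $U_w\subseteq V$, for $w\in W-\{z\}$, such that $w$ carries $U_w$. If such collections exist, they can be chosen to have at most $r(m)$ votes each.
\end{lemma}

\begin{proofs}
Necessity follows from the failure of (b). For sufficiency, make each $U_w$ a part, put all remaining votes into one more part, and leave any other parts empty. Since $p$ carries a part and (b) fails, $z$ carries a part. This can only be the part with the remaining votes, so the finalists are exactly $W$.

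To shrink $U_w$, keep one vote $v$ that approves $w$. For each of the $r(m)-1$ other candidates $c$ that $v$ approves, also keep a vote of $U_w$ that approves $w$ and vetoes $c$. Such a vote exists because $w$ carries $U_w$. Now $w$ is the only candidate approved by all the kept votes.
\end{proofs}

The difficulty in testing (c) is that $p$ must outscore $m-1$ candidates in $V_1$, which is too many scores to keep track of. The next proof merges those candidates into a few blocks.

\medskip
\begin{proofs}[Proof of Theorem~\ref{t:approval}]
We may assume the instance is contested. Write $r$ for $r(m)$, and fix an ordering of $C-\{p\}$.

Consider a partition as in (c). Any vote in $V_1$ that approves neither $p$ nor $z$ can be moved to $V_2$ without destroying (c), so assume there is none. Let $\sigma=\score_{V_1}(p)$. Since $z$ scores less than $\sigma$ in $V_1$, we have $\|V_1\|<2\sigma$. Hence $V_1$ awards fewer than $2r\sigma$ points in all.

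Each member of $C-\{p\}$ scores less than $\sigma$ in $V_1$. Cut the ordering greedily into maximal intervals whose \emph{total} score in $V_1$ is less than $\sigma$. Any two consecutive intervals have total score at least $\sigma$, so there are fewer than $4r$ intervals. Conversely, in any partition, if $p$'s score in $V_1$ exceeds the total of every interval, then $p$ carries $V_1$.

To test (c), try all $b_2,\ldots,b_k$ and all of the at most $m^{4r}$ ways to cut the ordering into fewer than $4r$ intervals. For each choice, associate with a partition the vector consisting of
\begin{itemize}
\item $\score_{V_1}(p)$,
\item the total score in $V_1$ of each interval, and
\item $\score_{V_i}(b_i)-\score_{V_i}(z)$ for $i=2,\ldots,k$.
\end{itemize}
This vector is a sum of contributions from the individual votes, and it takes at most $(n+1)(rn+1)^{4r}(2n+1)^{k-1}$ values. So dynamic programming over the votes finds all attainable vectors in time $N^{O(r+k)}$. Condition (c) holds exactly if, for some choice, some attainable vector has its first entry above every interval total and all its differences nonnegative. In that case we accept.

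Otherwise, by Lemma~\ref{l:finals}, it suffices to try the partitions in which $V_1,\ldots,V_{k-1}$ have at most $r$ votes each. There are at most $(n+1)^{r(k-1)}$ of these.
\end{proofs}

We turn to hardness. The next lemma is stated for general 0/1 rules so that Section~\ref{s:intermediate} can reuse it. Its ``blocking'' votes leave the chair only one choice of $k-1$ candidates with which to hold back the rival. Its ``forcing'' votes then make that choice expensive.

\begin{lemma}\label{l:hard}
Fix $k\geq2$ and a 0/1 rule $\cale_r$, and let $h=\max(4,k)$. Suppose we are given an \textup{X3C} instance with $\|X\|=3q$ and an integer $m$ such that
\[
r(m)=3q+h-2\quad\text{and}\quad m-r(m)\geq h.
\]
Then we can construct, in time polynomial in $m$, an equivalent $m$-candidate instance of $\cale_r$-\CCP.
\end{lemma}

\begin{proofs}
Let $C_0=\{p,z\}\cup X\cup F\cup G$, where $\|F\|=h-4$ and $\|G\|=h$. Thus $\|C_0\|=r(m)+h\leq m$. Choose $B\subseteq T_0\subseteq G$ with $B=\{b_2,\ldots,b_k\}$ of size $k-1$ and $T_0$ of size $h-1$.

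Add $m-\|C_0\|$ dummy candidates, which no vote will approve. They never carry a part and do not affect who does, so we ignore them. We specify a vote by the $h$ members of $C_0$ that it vetoes. A vote that vetoes $p$ ranks $p$ last. The votes are as follows.
\begin{itemize}
\item For each $j$, one \emph{set vote} vetoes $\{z\}\cup S_j\cup F$.
\item One \emph{guard vote} vetoes $G$.
\item For each $(h-1)$-element set $T\subseteq C_0-\{p,z\}$ with $B\not\subseteq T$, there are $\nu+2$ identical \emph{blocking votes} that veto $T\cup\{p\}$.
\item There are $\nu-q$ \emph{forcing votes} that veto $T_0\cup\{p\}$.
\end{itemize}
Since $h$ is fixed and $\nu\leq(3q)^3$, the construction takes time polynomial in $m$. Here $R$ consists of the blocking and forcing votes, and only set votes veto $z$.

Suppose there is an exact cover. Let $V_1$ contain its $q$ set votes and the guard vote. These veto everyone except $p$, so $p$ carries $V_1$. Put the other $\nu-q$ set votes and all forcing votes into $V_2$. Put each blocking vote into $V_i$ for the least $i\geq2$ such that it approves $b_i$.

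For $i\geq3$, neither $z$ nor $b_i$ is vetoed in $V_i$, so $V_i$ is tied. In $V_2$, both $z$ and $b_2$ have exactly $\nu-q$ vetoes. Every other member of $C_0$ lies in $T\cup\{p\}$ for some $T$ that avoids $b_2$, and so has at least $\nu+2$ vetoes in $V_2$. Thus $V_2$ is tied too. So $p$ is the only finalist, and wins.

For the converse, we first show that $p$ can win only as the sole finalist. Consider a final with $p$ and at least one other candidate. If votes there approve everybody or nobody, all finalists tie. Otherwise $p$ gets no points from $R$, and so has at most $\nu+1$ points. But some other finalist gets $\nu+2$ points from a family of identical blocking votes.

So suppose $p$ is the only finalist and carries $V_1$. Let $V_1$ contain $\rho$ votes from $R$. Then every member of $G$ has at least $\rho+1$ vetoes in $V_1$. Outside $R$, only the guard vote vetoes members of $G$. So each of the $\rho$ votes must veto all of $G$, and no vote in $R$ does. Hence $\rho=0$. Every member of $X$ must be vetoed in $V_1$, so the set votes in $V_1$ cover $X$.

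Since $z$ carries no part, for each $i\geq2$ there is a $c_i\in C_0-\{z\}$ with $\veto_{V_i}(c_i)\leq\veto_{V_i}(z)$. Let $K=\{c_2,\ldots,c_k\}$, and let $\beta$ be the number of votes in $R$ that veto all of $K$. Each such vote lies in some $V_i$ with $i\geq2$ and vetoes $c_i$. Therefore
\begin{equation}\label{e:count}
\beta\leq\sum_{i\geq2}\veto_{V_i}(c_i)\leq\sum_{i\geq2}\veto_{V_i}(z)
=\text{the number of set votes outside }V_1.
\end{equation}
Suppose some $b\in B$ is not in $K$. Since $\|K\|\leq h-1$, we can extend $K-\{p\}$ to an $(h-1)$-element set $T\subseteq C_0-\{p,z,b\}$. Its blocking votes give $\beta\geq\nu+2$, contradicting (\ref{e:count}). So $B\subseteq K$, and comparing sizes gives $K=B$. The forcing votes now give $\beta\geq\nu-q$. By (\ref{e:count}), $V_1$ has at most $q$ set votes, and these form an exact cover.
\end{proofs}

\begin{proofs}[Proof of Theorem~\ref{t:veto}]
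If $t\geq h=\max(4,k)$, apply Lemma~\ref{l:hard} with $m=3q+h-2+t$. This works for all large $q$, and X3C instances with bounded $q$ can be solved directly.

Suppose $k>t$. We may assume that $m>2t$, that $r(m)=m-t$, and that $p$ carries $A$. We show that the answer is then yes. Choose $t$ disjoint pairs of candidates in $C-\{p\}$, and reserve one part for each pair. A vote in $R$ vetoes only $t-1$ candidates besides $p$, so it approves both members of some pair. Put it into that pair's part. All these parts are tied. With $V_1=A$ we have used $t+1\leq k$ parts, and $p$ is the only finalist.

The remaining cases have $k\leq t\leq3$. They reduce to matching, as shown in Appendix~\ref{a:small}.
\end{proofs}

\section{Intermediate Complexity}\label{s:intermediate}

A pure 0/1 rule is built by making one choice for each $m$: insert a zero or insert a one. The previous section describes what happens if the choice is eventually always the same. We now let it vary.

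\begin{theorem}\label{t:ladner}
If $\p\neq\np$, then there is a pure 0/1 rule $\cale_r$ such that, for every $k\geq2$, the problem $\cale_r$-\CCP\ is in $\np$, is not in $\p$, and is not $\np$-hard even under polynomial-time Turing reductions.
\end{theorem}

The proof uses the delayed diagonalization of Ladner~\cite{lad}; see also Sch\"oning~\cite{sch}. That method needs an easy mode and a hard mode, each reachable from any finite initial segment of the rule. Theorems~\ref{t:veto} and~\ref{t:approval} supply these without violating purity.

\medskip
\begin{proofs}
Write $L_k$ for $\cale_r$-\CCP. List the following requirements as $Q_0,Q_1,\ldots$, so that $Q_j$ can be computed in time polynomial in $j$.
\begin{itemize}
\item For each $k\geq2$ and each clocked polynomial-time machine $\mathcal M$, a requirement of the \emph{first kind}: $\mathcal M$ does not decide $L_k$.
\item For each $k\geq2$ and each clocked polynomial-time oracle machine $\mathcal M$, a requirement of the \emph{second kind}: $\mathcal M$ with oracle $L_k$ does not decide SAT.
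\end{itemize}
Each requirement has a \emph{search}, which runs through all strings in length-lexicographic order, looking for one on which $\mathcal M$ errs. The search decides SAT and $L_k$ by brute force, and obtains values of $r$ by queries with unary arguments. So in its first $m$ steps it needs only $r(1),\ldots,r(m)$.

We define $r$ together with a stage counter $g$. Let $r(1)=1$ and $g(1)=0$. Given the values up to $m$, run the search for $Q_{g(m)}$ for $m$ steps. Set $g(m+1)=g(m)+1$ if it finds an error, and $g(m+1)=g(m)$ otherwise. Set $r(m+1)=r(m)+1$ if $Q_{g(m)}$ is of the first kind and its parameter $k$ satisfies $m-r(m)\geq\max(4,k)$. Otherwise set $r(m+1)=r(m)$. The function $r$ is computable in time polynomial in $m$, and the rule is pure.

Suppose $g$ is eventually constant, so that some requirement, with parameters $k$ and $\mathcal M$, stays current forever. Its search is then run for arbitrarily many steps without success, so $\mathcal M$ never errs.

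If the requirement is of the first kind, then $m-r(m)$ grows until it is at least $\max(4,k)$ and is constant from then on. By Theorem~\ref{t:veto}, $L_k$ is NP-complete. Since $\mathcal M$ decides it, $\p=\np$.

If the requirement is of the second kind, then $r$ is bounded. By Theorem~\ref{t:approval}, $L_k\in\p$. Since $\mathcal M$ reduces SAT to $L_k$, again $\p=\np$.

So $g$ is unbounded, and every requirement is met.
\end{proofs}

Under a stronger hypothesis, a whole range of growth rates gives intermediate rules.

\begin{theorem}\label{t:growth}
Fix $k\geq2$ and a pure 0/1 rule $\cale_r$ with $m-r(m)\geq\max(4,k)$ for all large $m$.
\begin{enumerate}
\item If there is an $\varepsilon>0$ such that $r(m)\geq m^\varepsilon$ for all large $m$, then $\cale_r$-\CCP\ is $\np$-complete.
\item If $r(m)/\log m\to\infty$ and $r(m)=m^{o(1)}$, then under ETH, $\cale_r$-\CCP\ is neither in $\p$ nor $\np$-hard under polynomial-time Turing reductions.
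\end{enumerate}
\end{theorem}

\begin{proofs}
Let $h=\max(4,k)$. In both cases $r$ is unbounded and grows in steps of at most one. So there is a least $m_q$ with $r(m_q)=3q+h-2$, and it can be found in time polynomial in $m_q$. Since $m_q\to\infty$, Lemma~\ref{l:hard} applies with $m=m_q$ for all large $q$.

In the first case $m_q\leq(3q+h-2)^{1/\varepsilon}$ for large $q$, so the lemma gives a polynomial-time reduction from X3C.

In the second case $\log m_q=o(q)$. A polynomial-time control algorithm would therefore solve X3C in time $2^{o(q)}$, contrary to ETH. On the other hand, Theorem~\ref{t:approval} solves the control problem in time $2^{N^{o(1)}}$. If the problem were NP-hard, then 3SAT on $v$ variables could be solved in time $2^{v^{o(1)}}$, again contrary to ETH.
\end{proofs}

For an explicit example of the second case, let $H_m=1+\frac12+\cdots+\frac1m$ and take
\[
r(m)=\lfloor H_m^2\rfloor\sim\ln^2m.
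\]
This is computable in time polynomial in $m$ by exact rational arithmetic. It is pure, since its first three values are $1,2,3$, and for $m\geq3$ we have $H_{m+1}^2-H_m^2=(H_m+H_{m+1})/(m+1)<1$.

\section{Plurality and the Number of Parts}\label{s:plurality}

We now determine how far the running time for plurality can be improved. Let $M=m+n$. Running times here refer to a random-access machine with logarithmic word size.

\begin{theorem}\label{t:plurality}
\begin{enumerate}
\item When $k$ is part of the input, Plurality-\CCP\ is $\np$-complete, and is $\mathrm{W}[2]$-hard with parameter $k$.
\item For each fixed $k\geq3$, it can be solved in time $O(M^{k-1})$. For each fixed $k\geq11$ and $\varepsilon>0$, it can be solved in time $O(M^{k-2+\varepsilon})$.
\item Under SETH, there are no $k\geq5$ and $\varepsilon>0$ for which it can be solved in time $O(M^{k-2-\varepsilon})$.
\end{enumerate}
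\end{theorem}

Briefly, in a difficult instance $p$ and the rival occupy two of the $k$ places in the final, and the chair fills up to $k-2$ more. This is a form of control by adding candidates. Our reduction uses the vote-diverting idea behind the hardness of that problem~\cite{btt,liu}. We start from Dominating Set, which is NP-complete~\cite{gj} and W[2]-hard~\cite{df}. P\u{a}tra\c{s}cu and Williams~\cite{pw} proved that under SETH, for every fixed $j\geq3$ and $\varepsilon>0$, the existence of a dominating set of size $j$ in a $\nu$-vertex graph cannot be decided in time $O(\nu^{j-\varepsilon})$.

\medskip
\begin{proofs}
Write $s(c)=\score_V(c)$, and consider a contested instance. Let $\Sigma$ be the sum of the $k-1$ largest values $s(c)$ with $c\in C-\{p,z\}$, or of all of them if there are fewer. We claim that condition (c) of Lemma~\ref{l:rival} is equivalent to
\begin{equation}\label{e:plurality}
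s(z)\leq s(p)-1+\Sigma.
\end{equation}
Under (c), $z$ has at most $s(p)-1$ votes in $V_1$, and has at most $\sum_{i\geq2}\score_{V_i}(b_i)\leq\Sigma$ votes elsewhere. Conversely, assume (\ref{e:plurality}). Put all votes for $p$ into $V_1$. Give each candidate $b_i$ counted in $\Sigma$ a part $V_i$ containing all votes for $b_i$. Distribute the votes for $z$ with at most $s(p)-1$ in $V_1$ and at most $s(b_i)$ in $V_i$. Put all other votes into $V_2$. This gives (c).

If (\ref{e:plurality}) fails, Lemma~\ref{l:finals} shows that the attainable sets of finalists containing $p$ are exactly
\begin{equation}\label{e:finals}
\{p,z\}\cup S,\qquad S\subseteq\{c\in C-\{p,z\}: s(c)\geq1\},\quad\|S\|\leq k-2.
\end{equation}
After tabulating the rank of each candidate in each vote, we can evaluate each of these $O(m^{k-2})$ finals in time $O(n)$. This gives the first bound in part~2. The second is proved in Appendix~\ref{a:matrix}.

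For the lower bounds, take a graph with vertex set $Y$, where $\|Y\|=\nu$, and an integer $j$ with $1\leq j\leq\nu$. Let $k=j+2$ and $\lambda=\nu+k$. The candidates are $\{p,z\}\cup Y\cup D$, where $\|D\|=\lambda$. Write $\Gamma(u)$ for the neighbors of $u$, listed in any order. The votes are as follows.
\begin{itemize}
\item There is one vote $p>\cdots$, and there are $\lambda$ votes $z>\cdots$.
\item For each $d\in D$, there is one vote $d>p>\cdots$.
\item For each $u\in Y$, there is one vote $u>\Gamma(u)>z>\cdots$.
\end{itemize}
Every candidate other than $z$ has score 1. So the instance is contested with rival $z$, and (\ref{e:plurality}) fails because $\lambda>k-1$. By (\ref{e:finals}), the chair may choose any $S\subseteq Y\cup D$ with $\|S\|\leq j$.

In the final, $p$ scores $\lambda+1-\|S\cap D\|$. The rival scores $\lambda$ plus the number of vertices not dominated by $S\cap Y$. Every other finalist scores at most $\nu<\lambda$. Thus $p$ is the unique winner exactly when $S\subseteq Y$ and $S$ is a dominating set.

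The reduction takes time $O(\nu^2)$ and has $M=O(\nu)$ and $k=j+2$. This proves part~3 and the hardness claims of part~1. Membership in NP holds because at most $n$ parts are nonempty.
\end{proofs}

\section{Equipartition}\label{s:equi}

A weakCondorcet winner is a candidate whom nobody defeats by a strict majority in a head-to-head contest. The following problem is left unclassified in~\cite{ehh}.

\EP{\textup{weakCondorcet-CCREPC-TE}}
{An election $(C,V)$ and a candidate $p\in C$.}
{Can $C$ be split into $C_1$ and $C_2$, with sizes differing by at most one, so that $p$ is the unique weakCondorcet winner of the final? A candidate reaches the final by being the unique weakCondorcet winner of $(C_1,V)$ or of $(C_2,V)$.}

Without the size condition the problem is in P~\cite{ehh}. So the next theorem gives the further example of increased complexity that was sought there.

\begin{theorem}\label{t:wc}
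\textup{weakCondorcet-CCREPC-TE} is $\np$-complete.
\end{theorem}

As in the ties-promote proof of~\cite{ehh}, we let the size condition bound a vertex cover. Here, however, the cover is placed on $p$'s own side, and the chair must arrange a tie on the other side.

\medskip
\begin{proofs}
Membership in NP is clear. We reduce from Vertex Cover in cubic graphs~\cite{gj}. Given a cubic graph $(Y,E)$ and $1\leq\ell\leq\|Y\|$, let
\[
C=\{p,a,b\}\cup Y\cup E\cup D,\qquad\|D\|=\|E\|-\|Y\|+2\ell-1.
\]
The size of $D$ is positive because $\|E\|=3\|Y\|/2$. Each side of an equipartition has exactly $\|E\|+\ell+1$ candidates. McGarvey's construction~\cite{mcg} gives, in polynomial time, votes with the following head-to-head results.
\begin{itemize}
\item Candidate $a$ defeats every other candidate except $b$.
\item Candidate $b$ defeats $p$, and every edge defeats $b$.
\item Candidate $p$ defeats every member of $Y\cup D$.
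\item Every vertex defeats its incident edges.
\item All remaining contests are ties.
\end{itemize}

If there is a vertex cover of size at most $\ell$, enlarge it to a cover $Y'$ of size $\ell$, and let $C_1=\{p\}\cup E\cup Y'$. Then $p$ is the only undefeated candidate in $C_1$. Both $a$ and $b$ are undefeated in $C_2$, so nobody advances from $C_2$, and $p$ wins.

Conversely, suppose $p$ wins, with $p\in C_1$. Then $a,b\in C_2$, since both defeat $p$. Candidate $a$ is a winner of $C_2$, and cannot be the only one, as $a$ would defeat $p$ in the final. The only possible second winner is $b$, so $E\subseteq C_1$. Since $p$ is the unique winner of $C_1$, every edge is defeated there, necessarily by one of its endpoints. Hence $C_1\cap Y$ is a vertex cover of size at most $\|C_1\|-\|E\|-1=\ell$.
\end{proofs}

\section{Conclusions and Open Directions}

The multipartition theorem for plurality extends to every $t$-approval rule, and it extends to $t$-veto when $t\leq3$ or $k>t$. Unless $\p=\np$, it extends to no other $t$-veto case and not to a number of parts given in the input. Under the same assumption, no P versus NP-complete dichotomy can describe its reach among pure scoring rules.

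Several questions remain. Our natural drop in complexity is for multipartition, and we have not found one for equipartition, the model for which~\cite{ehh} raised the issue. Theorem~\ref{t:growth} does not cover rules that approve an unbounded but at most logarithmic number of candidates. For plurality, our upper and lower exponents differ when $5\leq k\leq10$. It would also be interesting to study the ties-promote and nonunique-winner versions of these results.

\appendix
\section{Appendix: Additional Proofs}

\subsection{Proof of the $k\leq t\leq3$ Part of Theorem~\ref{t:veto}}\label{a:small}

We use the following result~\cite{gab}. Given a multigraph with lower and upper degree bounds at each vertex, one can in polynomial time find a subgraph that meets the bounds and has the most edges, or report that none meets them.

\medskip
\begin{proofs}
We may assume that $m\geq5$, that $r(m)=m-t$, and that the instance is contested. We first test condition (c) of Lemma~\ref{l:rival}.

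Try all $b_2,\ldots,b_k$, and let $H=\{p,z,b_2,\ldots,b_k\}$. The \emph{type} of a vote is the set of members of $H$ that it vetoes. In a partition witnessing (c), we may assume the following.
\begin{itemize}
\item[(i)] Every vote that approves both $p$ and $z$ is in $V_1$.
\item[(ii)] No vote that vetoes $p$ and approves $b_2$ is in $V_1$.
\end{itemize}
Indeed, a vote violating (i) can be moved to $V_1$, and a vote violating (ii) can be moved to $V_2$. By (F1), $p$ still carries $V_1$, and no difference $\score_{V_i}(b_i)-\score_{V_i}(z)$ with $i\geq2$ decreases.

Enumerate how many votes of each type lie in each part, subject to (i) and (ii). There are polynomially many possibilities. These numbers determine the scores of all members of $H$ in all parts, so we can check every inequality in (c) that involves only $H$.

Let $u_\tau$ be the prescribed number of votes of type $\tau$ outside $V_1$. It remains to select these votes so that each $c\notin H$ is vetoed by at most
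\[
\veto_V(c)-\veto_{V_1}(p)-1
\]
selected votes. For the types covered by (i) and (ii) the selection is forced, and we subtract its vetoes from these capacities. If a capacity is negative, we discard the current possibility.

Every other type contains $z$ or contains both $p$ and $b_2$. A vote of such a type therefore vetoes at most one candidate outside $H$, except that for $t=3$ a vote of type $\{z\}$ vetoes two. For types that veto nobody outside $H$, the selection is irrelevant.

Form a multigraph with a vertex for each $c\notin H$, whose degree may be at most the capacity of $c$. Add a vertex for each unforced type $\tau$ whose votes veto exactly one candidate outside $H$, with required degree exactly $u_\tau$. Each vote of that type is an edge from $\tau$ to its vetoed candidate outside $H$. If $t=3$, each vote of type $\{z\}$ is an edge between its two vetoed candidates outside $H$.

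For $t=2$, a selection exists exactly when some subgraph meets the degree bounds. For $t=3$, the exact degrees fix the number of edges not of type $\{z\}$, and surplus edges of type $\{z\}$ can be dropped. So a selection exists exactly when a largest such subgraph exists and has at least $u_{\{z\}}$ edges of type $\{z\}$. Thus (c) can be tested in polynomial time.

If (c) holds, accept. Otherwise we list the attainable finals, using Lemma~\ref{l:finals}. The final $\{p,z\}$ is attained by the parts $A$ and $R$. The only further possibility is $\{p,z,w\}$, with $k=t=3$.

Any two candidates $b,b'\in C-\{p,z\}$ are vetoed together by some vote in $R$. For otherwise we could take $V_1=A$, put the votes of $R$ that approve $b$ into $V_2$, and put the rest, which all approve $b'$, into $V_3$. This would give (c).

Let $R_w$ be the votes in $R$ that approve $w$. Since $m\geq5$, each $c\notin\{p,z,w\}$ has a partner $c'\notin\{p,z,w,c\}$, and a vote vetoing $\{p,c,c'\}$ belongs to $R_w$. So every candidate other than $w$ and $z$ is vetoed in $R_w$.

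Now suppose $p$ and $w$ carry disjoint collections $U_p$ and $U_w$. Some vote $v\in U_w$ approves $w$ and vetoes $z$. Then $w$ carries $R_w\cup\{v\}$. Since $v\notin U_p$, (F1) shows that $p$ carries $A-\{v\}$. These two collections are disjoint. So trying all pairs $(w,v)$ finds every attainable three-candidate final, and we evaluate each one.
\end{proofs}

\subsection{Proof of the $k\geq11$ Bound of Theorem~\ref{t:plurality}}\label{a:matrix}

The method follows the use of matrix multiplication for Dominating Set~\cite{eg,pw}. Le Gall~\cite{lg} proved that for every $\varepsilon>0$, an $x\times x^{0.3}$ matrix can be multiplied by an $x^{0.3}\times x$ matrix with $O(x^{2+\varepsilon})$ field operations. Take $x=M^4$ and split into blocks. It follows that for fixed $a,b\geq4$ and every $\varepsilon>0$, an $M^a\times M$ matrix can be multiplied by an $M\times M^b$ matrix with $O(M^{a+b+\varepsilon})$ operations. The entries of our products are at most $n$, so we may compute modulo a prime between $M$ and $2M$.

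\medskip
\begin{proofs}
We must evaluate the finals in (\ref{e:finals}). Those with $\|S\|<k-2$ can be evaluated directly in total time $O(M^{k-2})$.

For a candidate $w$, a vote $v$, and a tuple $S$ of candidates, let $I_w(S,v)$ be 1 if $v$ ranks $w$ above every member of $(S\cup\{p,z\})-\{w\}$, and 0 otherwise. The score of $w$ in the final on $\{p,z,w\}\cup S$ is $\sum_vI_w(S,v)$. If $S$ is the concatenation of $S'$ and $S''$, then
\[
\sum_vI_w(S,v)=\sum_vI_w(S',v)\,I_w(S'',v).
\]
So for a given $w$ and a fixed length $\ell\geq8$, the scores for all tuples of length $\ell$ are the entries of one matrix product, with $S'$ and $S''$ each of length at least 4. Building and multiplying the matrices takes time $O(M^{\ell+\varepsilon})$.

We compute these tables with $\ell=k-2$ for $w\in\{p,z\}$, and with $\ell=k-3\geq8$ for each of the at most $M$ other candidates. The total time is $O(M^{k-2+\varepsilon})$. Each remaining final is then evaluated with $k$ table look-ups.
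\end{proofs}

\end{document}
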